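# A Short Proof of the Near-Optimal Upper Bounds for Decentralized Convex-Concave Finite-Sum Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wei, Ye and Luo proved that their method DIVERSE solves decentralized strongly-convex-strongly-concave finite-sum problems with near-optimal oracle, computation and communication complexities. We give a simpler, self-contained proof for the same algorithm, with the same assumptions and the same three bounds. Our Lyapunov function is a norm, so the descent calculation can be done for a single machine and the network error added by the triangle inequality. Linear convergence then follows from the sum of two one-step inequalities. One choice of parameters covers both the mini-batch and the full-batch regime.

## 1 Introduction

This paper concerns the minimax problem

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y),\qquad f_i(x,y):=\frac1n\sum_{j=1}^n f_{i,j}(x,y),
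\tag{1}
$$

where $f_i$ is held by node $i$ of a connected network. Such problems arise when a robust or adversarial model is trained on distributed data. Only the average $f$ is required to be strongly convex in $x$ and strongly concave in $y$.

On one machine, the optimistic gradient method goes back to Popov [16], and Alacaoglu and Malitsky [1] combined it with variance reduction. Over a network, linear rates governed by local smoothness constants were obtained in [9, 12, 13]. Chen, Wei, Ye and Luo [5] replaced the local constants by global ones. Their main result, [5, Theorem 3.7], bounds the local incremental first-order oracle (LIFO) calls, the computation rounds and the communication rounds of DIVERSE. They also give lower bounds that match up to logarithmic factors, which we do not revisit.

To our knowledge, the original proof is the only one available. It uses a five-term Lyapunov function containing an inner product of indefinite sign, and it carries consensus errors through the descent calculation. The result is a system of four recursions with delays, which is solved by simultaneous induction. A second Lyapunov function and a second induction handle the full-batch regime.

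We prove the theorem without these steps, using three observations.

- **The Lyapunov function can be a norm.** In Popov's auxiliary variable, a sum of three squares satisfies an exact identity along a single-machine step. The new iterate enters the three vectors affinely, so an error in it costs one triangle inequality.
- **One quantity measures all disagreement.** Old consensus errors decay as the stored points are replaced. New ones carry the mixing accuracy as a factor, so a crude Lipschitz bound is enough for them.
- **The two regimes need no separate treatment.** The variance of Bernoulli sampling at rate $q$ has a factor $1-q$. If this factor is kept, one variance bound remains valid when the batch is capped at the whole data set.

## 2 Preliminaries

We first fix the setting and then describe the earlier ideas on which the proof draws.

### 2.1 Problem Setup

Put $N=mn$ and treat $z=(x,y)$ as a row vector. Let

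$$
g_{i,j}=(\nabla_x f_{i,j},-\nabla_y f_{i,j}),\qquad g_i=\frac1n\sum_j g_{i,j},\qquad g=\frac1m\sum_i g_i .
$$

A matrix $Z$ of local variables has rows $z_1,\dots,z_m$, row average $\bar z$, and consensus error $Z_\perp=Z-\mathbf 1\bar z$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For random vectors and matrices we use the mean-square norm and inner product

$$
|X|=\big(\mathbb E\|X\|^2\big)^{1/2},\qquad (X,Y)=\mathbb E\langle X,Y\rangle .
$$

The assumptions are those of [5], with $0<\mu<L\le\bar L$.

**Assumption 2.1.** The function $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

**Assumption 2.2.** For all $z,z'$, we have $\|g(z)-g(z')\|\le L\|z-z'\|$.

**Assumption 2.3.** For all $z,z'$, we have $\frac1N\sum_{i,j}\|g_{i,j}(z)-g_{i,j}(z')\|^2\le\bar L^2\|z-z'\|^2$.

**Assumption 2.4.** The mixing matrix $W$ is symmetric and nonnegative, and its support consists of the diagonal and the edges of the network. Moreover, $0\preceq W\preceq I$ and $\ker(I-W)=\operatorname{span}(\mathbf 1)$.

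Let $\lambda_2$ be the second largest eigenvalue of $W$, and let $\chi=1/(1-\lambda_2)$. By Assumption 2.1, the unique saddle point $z^*$ satisfies

$$
g(z^*)=0,\qquad \langle g(z),z-z^*\rangle\ge\mu\|z-z^*\|^2 .
\tag{2}
$$

Let $G^*$ be the matrix with rows $g_i(z^*)$. As in the analysis of [5], a random output $z_i$ is $\epsilon$-suboptimal if $\mathbb E\|z_i-z^*\|^2\le\epsilon$.

A LIFO call evaluates one $g_{i,j}$ at one point. A computation round allows one call per node, and a communication round is one multiplication by $W$.

### 2.2 Related Work

The estimator of DIVERSE and its pull toward a snapshot point come from Alacaoglu and Malitsky [1] and Kovalev et al. [9]. We take from these works the cancellation between that pull and the snapshot update; see also the single-machine linear rate in [4]. Random local batch sizes were used for minimization by Liu, Chen and Luo [11].

Our auxiliary variable is the second sequence of Popov's method [16], which is standard in the study of optimistic gradients [6, 7]. For variance-reduced optimistic methods, Nguyen-Trung, Necoara and Tran-Dinh [15, equation (14)] use a sum of squares in such a variable. They obtain sublinear rates on one machine under a weak Minty condition.

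Viewing a decentralized method as an inexact centralized one is also an established idea. It appears in Jakovetić [8] and, with multi-consensus and global condition numbers, in Ye et al. [17]. Our final step is a small-gain argument in the spirit of Nedić, Olshevsky and Shi [14]. Unsquared errors are used in [3], and a similar centering of the tracking variable appears in [2].

Our contribution is the pair of quantities (8) and (9) below, for which these ideas give a short proof of the full theorem. Table 1 compares the two proofs.

**Table 1.** The structure of the two proofs of [5, Theorem 3.7].

| | Chen et al. [5] | This paper |
|---|---|---|
| Parameter regimes | two | one |
| Lyapunov functions for the averages | two, each with a signed term | one norm |
| Consensus errors in the descent calculation | split off by Young's inequality | absent |
| Coupled recursions | four and three, with delays | two, without delays |
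| Closing argument | two simultaneous inductions | one weighted sum |
| Conditions on the mixing accuracy | six and five | one |

## 3 Algorithm and Complexity Analysis

Section 3.1 recalls the method and sets its parameters. Section 3.2 states the estimates, which are proved in the appendix.

### 3.1 Algorithm and Parameters

**Algorithm 1 (FastMix [5, 10]).** Let $s=\lambda_2/(1+\sqrt{1-\lambda_2^2})$, so that $s^2$ is the coefficient $\eta_U$ of [5]. From $U^{-1}=U^0$, perform $R$ steps of

$$
U^{r+1}=(1+s^2)WU^r-s^2U^{r-1}.
$$

The output is linear in the input, and we write it as $U^R=MU^0$.

**Algorithm 2 (DIVERSE [5]).** Start from $Z^{-1}=Z^0=V^{-1}=V^0=\mathbf 1z^0$ and $S^{-1}=\Delta^{-1}=0$. For $k=0,\dots,K-1$, draw independent $\xi^k_{i,j}\sim\operatorname{Bernoulli}(q)$ with $q=b/N$. Form the matrix $\Delta^k$ with rows

$$
\delta_i^k=g_i(v_i^{k-1})+\frac1n\sum_j\frac{\xi^k_{i,j}}q\Big(g_{i,j}(z_i^k)-g_{i,j}(v_i^{k-1})+\alpha\big(g_{i,j}(z_i^k)-g_{i,j}(z_i^{k-1})\big)\Big),
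$$

and set

$$
\begin{aligned}
S^k&=M(S^{k-1}+\Delta^k-\Delta^{k-1}),\\
Z^{k+1}&=M\big((1-\beta)Z^k+\beta V^k-\eta S^k\big),\\
V^{k+1}&=\begin{cases}MZ^k&\text{with probability }p,\\ V^k&\text{otherwise.}\end{cases}
\end{aligned}
$$

The last update uses a fresh coin shared by all nodes. Node $i$ outputs $z_i^K$.

Theorem 3.7 of [5] asserts that suitable parameters exist. Ours differ from those in the original proof. Define

$$
\theta=\frac{\mu}{256L},\qquad A=\frac{N\bar L}{\mu},
$$

fix any $0<\tau\le\theta/(7A)$, and take

$$
\begin{gathered}
\alpha=1,\qquad \eta=\frac1{32L},\qquad b=\min\Big\{N,\Big\lceil\frac{N\mu+\sqrt N\bar L}{L}\Big\rceil\Big\},\\
\beta=p=\frac q{16},\qquad R=\Big\lceil2\sqrt\chi\log\frac2{\tau^2}\Big\rceil .
\end{gathered}
\tag{3}
$$

These choices give

$$
q\ge\frac\mu L,\qquad 16\theta=2\eta\mu\le p\le\frac1{16},\qquad \frac{(1-q)\bar L^2}{b}\le qL^2 .
\tag{4}
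$$

The last inequality holds because either $q=1$ or $bq=b^2/N\ge\bar L^2/L^2$. The standard FastMix estimate, proved in Proposition A.1, gives

$$
M\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top M=\mathbf 1^\top,\qquad \|(MU)_\perp\|\le\tau^2\|U_\perp\| .
\tag{5}
$$

### 3.2 Complexity Analysis

Assumptions 2.1–2.4 and the parameters (3) are in force from now on.

We first center the problem. Replace $g_{i,j}$ by $g_{i,j}(z^*+\cdot)-g_{i,j}(z^*)$, subtract $\mathbf 1z^*$ from every $Z^k$ and $V^k$, and subtract $G^*$ from every $\Delta^k$. The update rules, the smoothness bounds and (2) are preserved. We may therefore assume

$$
z^*=0,\qquad g_{i,j}(0)=0,\qquad \Delta^{-1}=-G^*,
$$

where $G^*$ keeps its original value. In terms of $T^k=S^{k-1}-\Delta^{k-1}$, gradient tracking reads

$$
S^k=M(T^k+\Delta^k),\qquad T^{k+1}=S^k-\Delta^k,\qquad T^0=G^* .
\tag{6}
$$

The matrix $G^*$ has row average zero and $M$ preserves averages. Hence every $T^k$ has row average zero, so $\bar s^k=\bar\delta^k$ and

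$$
\bar z^{k+1}=(1-p)\bar z^k+p\bar v^k-\eta\bar\delta^k .
\tag{7}
$$

Our Lyapunov function for the averages is

$$
E_k=\Big(|u^k|^2+|u^k-\bar z^{k-1}|^2+|\bar v^k|^2\Big)^{1/2},\qquad u^k=\bar z^k+\eta g(\bar z^{k-1}).
\tag{8}
$$

We compare (7) with the step a single machine would take. Let $\hat\delta^k$ be the value of $\bar\delta^k$ when every node uses the points $\bar z^k,\bar z^{k-1},\bar v^{k-1}$, with the same samples $\xi^k$. The corresponding values of $u^{k+1}$ and $E_{k+1}$ are

$$
\begin{aligned}
\hat u^{k+1}&=(1-p)\bar z^k+p\bar v^k-\eta\hat\delta^k+\eta g(\bar z^k),\\
\hat E_{k+1}&=\Big(|\hat u^{k+1}|^2+|\hat u^{k+1}-\bar z^k|^2+|\bar v^{k+1}|^2\Big)^{1/2}.
\end{aligned}
$$

**Lemma 3.1.** *For every $k\ge0$, we have $\hat E_{k+1}\le(1-2\theta)E_k$.*

The disagreement between the nodes is measured by

$$
C_k=2|Z^k_\perp|+|Z^{k-1}_\perp|+|V^{k-1}_\perp|+\tau^2\eta|T^k| .
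\tag{9}
$$

The weight $\tau^2$ reflects the fact that $T^k$ is mixed before it is used.

**Lemma 3.2.** *For every $k\ge0$, we have*

$$
\begin{aligned}
E_{k+1}&\le(1-2\theta)E_k+AC_k,\\
C_{k+1}&\le(1-2\theta)C_k+6\tau^2A(E_k+C_k).
\end{aligned}
$$

Put $H_k=E_k+C_k/\tau$. Adding $1/\tau$ times the second inequality to the first, and using $C_k\le\tau H_k$ and $E_k+C_k\le H_k$, we obtain

$$
H_{k+1}\le(1-2\theta+7\tau A)H_k\le(1-\theta)H_k .
\tag{10}
$$

This contraction yields the theorem, which we state in the original coordinates.

**Theorem 3.3** ([5, Theorem 3.7], with explicit parameters). *Suppose Assumptions 2.1–2.4 hold with $0<\mu<L\le\bar L$. With the parameters (3), DIVERSE satisfies*

$$
\mathbb E\max_i\|z_i^K-z^*\|^2\le D^2\exp\Big(-\frac{\mu K}{128L}\Big),\qquad D=4\|z^0-z^*\|+2\tau\eta\|G^*\| .
\tag{11}
$$

*In particular, take $\tau=\theta/(7A)$, $\Lambda=\log(2+D^2/\epsilon)$ and $K=\lceil128L\Lambda/\mu\rceil$. Then every node outputs an $\epsilon$-suboptimal solution, at the following costs.*

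- *The expected number of LIFO calls is*
$$
\mathcal O\Big(\Big(mn+\frac{\min\{mnL,\sqrt{mn}\,\bar L\}}\mu\Big)\Lambda\Big).
$$
- *The expected number of computation rounds is*
$$
\mathcal O\Big(\Big(n+\frac{L\log m}\mu+\frac{\min\{nL,\sqrt{n/m}\,\bar L\}}\mu\Big)\Lambda\Big).
$$
- *The number of communication rounds is*
$$
\mathcal O\Big(\frac{\sqrt\chi L}\mu\log\Big(\frac{2mn\bar L}\mu\Big)\Lambda\Big).
$$

*Remark 3.4.* The factor $\Lambda$ is the $\log(1/\epsilon)$ of [5] with the initial data displayed. It hides no factor of $m$, $n$ or $L/\mu$, since $D\le4\|z^0-z^*\|+\max_i\|g_i(z^*)\|/L$. The original proof places the dependence on $G^*$ inside the logarithm in $R$ instead [5, equations (31) and (39)]. The bound (11) covers that choice too: for $z^0\ne z^*$, requiring also $\tau\|G^*\|\le L\|z^0-z^*\|$ gives $D\le5\|z^0-z^*\|$.

*Remark 3.5.* If $b=N$, one may also set $\beta=p=0$, which makes the method deterministic as in [5]. The snapshot then plays no role, and the proof applies with all snapshot terms deleted. The bound (18) becomes $E_k^2\le2|z|^2+2Q^2$, and (20) follows from $|Z_\perp^k|\le C_k/2$. Theorem 3.3 does not need this variant.

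## 4 Conclusion

The upper bounds for DIVERSE follow from one single-machine contraction and one rough estimate of the disagreement. The contraction determines the number of iterations and the batch size. The rough constant $A$ affects only the logarithm in the number of mixing steps. The two parts can be proved separately because the contraction holds in a norm.

## Appendix

Appendix A records elementary facts about mixing, the snapshot and the estimator. Appendix B proves the two lemmas and the theorem. Each iterate takes finitely many values, so all expectations are finite.

## A Some Basic Results

Estimates of the following kind are well known [10, 17]. We include a proof for the exact coefficient used in Algorithm 1.

**Proposition A.1.** *For $R\ge1$, the matrix $M$ is symmetric, $M\mathbf 1=\mathbf 1$, and $\|(MU)_\perp\|\le2e^{-R/(2\sqrt\chi)}\|U_\perp\|$ for all $U$.*

*Proof.* We have $M=P_R(W)$, where $P_{-1}=P_0=1$ and

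$$
P_{r+1}(\lambda)=(1+s^2)\lambda P_r(\lambda)-s^2P_{r-1}(\lambda).
$$

Since $P_R(1)=1$, it remains to bound $P_R$ on $[0,\lambda_2]$. If $\lambda_2=0$, then $P_R(0)=0$. Otherwise write $\lambda=\lambda_2\cos\phi$ with $0\le\phi\le\pi/2$. As $(1+s^2)\lambda_2=2s$, the recurrence has the solution

$$
P_r(\lambda)=s^r\Big(\cos r\phi+(\cos\phi-s)\frac{\sin r\phi}{\sin\phi}\Big),
$$

understood by continuity at $\phi=0$. We have $|\cos\phi-s|\le\sin\phi+(1-s)$ and $|\sin R\phi|\le\min\{1,R\sin\phi\}$. With $t=R(1-s)$, it follows that

$$
|P_R(\lambda)|\le(2+t)e^{-t}\le2e^{-t/2}.
$$

Finally, $s\le\lambda_2/(1+\sqrt{1-\lambda_2})=1-1/\sqrt\chi$, so $t\ge R/\sqrt\chi$. $\square$

**The snapshot.** The coin that selects $V^k$ is independent of $Z^k$, $Z^{k-1}$ and $V^{k-1}$ jointly. Thus, for any function $\varphi$,

$$
\mathbb E\varphi(V^k,Z^k)=(1-p)\,\mathbb E\varphi(V^{k-1},Z^k)+p\,\mathbb E\varphi(MZ^{k-1},Z^k).
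\tag{12}
$$

This also holds for $k=0$, since $V^0=V^{-1}=MZ^{-1}$.

**The estimator.** With $\alpha=1$, we have $\Delta^k=F^k(Z^k,Z^{k-1},V^{k-1})$, where row $i$ of $F^k(Z,Y,V)$ is

$$
\frac1n\sum_j\Big[\frac{\xi^k_{i,j}}q\big(2g_{i,j}(z_i)-g_{i,j}(y_i)\big)+\Big(1-\frac{\xi^k_{i,j}}q\Big)g_{i,j}(v_i)\Big].
$$

After centering, $F^k(0,0,0)=0$. Both random coefficients are at most $1/q\le L/\mu$ in absolute value. Each $g_{i,j}$ is $\sqrt N\bar L$-Lipschitz by Assumption 2.3. Since $\eta\sqrt N\bar L/q\le A/(32\sqrt m)$, every realization of the samples satisfies

$$
\eta\|F^k(Z,Y,V)-F^k(Z',Y',V')\|\le\frac A{32\sqrt m}\big(2\|Z-Z'\|+\|Y-Y'\|+\|V-V'\|\big).
\tag{13}
$$

## B The Proofs for Section 3

### B.1 The Proof of Lemma 3.1

Write $z^-,z$ for $\bar z^{k-1},\bar z^k$, and $v^-,v,v^+$ for $\bar v^{k-1},\bar v^k,\bar v^{k+1}$. Write $u=u^k$ and $\hat u=\hat u^{k+1}$. Then $\hat\delta^k=2g(z)-g(z^-)+e$, where

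$$
e=\frac1N\sum_{i,j}\Big(\frac{\xi^k_{i,j}}q-1\Big)d_{i,j},\qquad d_{i,j}=2g_{i,j}(z)-g_{i,j}(z^-)-g_{i,j}(v^-).
$$

The coefficients $\xi^k_{i,j}/q-1$ are independent of each other and of the past, with mean zero and variance $(1-q)/q$. Hence $(e,z)=0$. The triangle inequality, Assumption 2.3 and (4) give

$$
|e|^2=\frac{1-q}b\cdot\frac1N\sum_{i,j}|d_{i,j}|^2\le qL^2\big(|z-z^-|+|z-v^-|\big)^2 .
\tag{14}
$$

In the auxiliary variable, the step is

$$
\hat u-u=p(v-z)-\eta g(z)-\eta e .
\tag{15}
$$

Expanding squares, and using (12) in the second line, we have

$$
\begin{aligned}
|\hat u|^2-|u|^2&=2(\hat u-u,z)+|\hat u-z|^2-|u-z|^2,\\
|v^+|^2-|v|^2&=p\big(|z|^2-|v|^2\big)=-2p(v-z,z)-p|v-z|^2 .
\end{aligned}
$$

Substitute (15) and add the two lines. The terms $2p(v-z,z)$ cancel. Adding also $|\hat u-z|^2-|u-z^-|^2$ to both sides gives the identity

$$
\hat E_{k+1}^2-E_k^2=-2\eta(g(z),z)-Q^2+2|\hat u-z|^2,
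\tag{16}
$$

where

$$
Q^2=|u-z|^2+|u-z^-|^2+p|v-z|^2 .
$$

We next bound $|\hat u-z|$ by $Q/2$. The definition of $Q$, the relation $p=q/16\le1/16$, and (12) give

$$
p|v-z|\le\frac Q4,\qquad |z-z^-|\le\sqrt2\,Q,\qquad q|z-v^-|^2\le\frac{16p}{1-p}|z-v|^2\le25Q^2 .
$$

By (15), $\hat u-z=p(v-z)-\eta\big(g(z)-g(z^-)\big)-\eta e$. Assumption 2.2 and (14) therefore yield

$$
|\hat u-z|\le p|v-z|+\eta L\big(2|z-z^-|+\sqrt q\,|z-v^-|\big)\le\Big(\frac14+\frac{2\sqrt2+5}{32}\Big)Q\le\frac Q2 .
\tag{17}
$$

Finally, applying $|w|^2\le2|z|^2+2|w-z|^2$ with $w=u$ and $w=v$ gives

$$
E_k^2\le4|z|^2+\frac2pQ^2 .
\tag{18}
$$

Insert (2) and (17) into (16), and then use (18) with $16\theta=2\eta\mu\le p$:

$$
E_k^2-\hat E_{k+1}^2\ge2\eta\mu|z|^2+\frac{Q^2}2\ge4\theta E_k^2 .
$$

The lemma follows from $\sqrt{1-4\theta}\le1-2\theta$. $\square$

### B.2 The Proof of Lemma 3.2

**The averages.** By (7), $u^{k+1}-\hat u^{k+1}=-\eta(\bar\delta^k-\hat\delta^k)$. Here $\bar\delta^k-\hat\delta^k$ is the row average of

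$$
F^k(Z^k,Z^{k-1},V^{k-1})-F^k(\mathbf 1\bar z^k,\mathbf 1\bar z^{k-1},\mathbf 1\bar v^{k-1}).
$$

Thus (13) gives $|u^{k+1}-\hat u^{k+1}|\le AC_k/32$. The triples defining $E_{k+1}$ and $\hat E_{k+1}$ differ by this vector in their first two entries and agree in the third. By the triangle inequality and Lemma 3.1,

$$
E_{k+1}\le\hat E_{k+1}+\sqrt2\,|u^{k+1}-\hat u^{k+1}|\le(1-2\theta)E_k+AC_k .
$$

**The disagreement.** From (8), Assumption 2.2 and (12),

$$
|\bar z^{k-1}|\le2E_k,\qquad |\bar z^k|\le|u^k|+\eta L|\bar z^{k-1}|\le2E_k,\qquad |\bar v^{k-1}|\le\frac{|\bar v^k|}{\sqrt{1-p}}\le2E_k .
\tag{19}
$$

Compare $\Delta^k$ with $F^k(0,0,0)=0$ in (13). Using $|Z|\le|Z_\perp|+\sqrt m\,|\bar z|$ for each argument, we get

$$
\eta|\Delta^k|\le\frac A{32\sqrt m}\big(C_k+8\sqrt m\,E_k\big)\le\frac A4(E_k+C_k).
$$

Two of the four terms of $C_{k+1}$ are old errors. By (12) and (5),

$$
|V_\perp^k|^2\le(1-p)|V_\perp^{k-1}|^2+p|Z_\perp^{k-1}|^2 .
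$$

Since $16\theta\le p\le1/16$, these two terms satisfy

$$
|Z_\perp^k|+|V_\perp^k|\le\sqrt{1-p}\;C_k\le(1-2\theta)C_k .
\tag{20}
$$

The other two terms carry a factor $\tau^2$. Indeed, (5) and (6) give $\eta|S^k_\perp|\le C_k+\eta|\Delta^k|$, and $T^{k+1}$ has row average zero. Hence

$$
\begin{aligned}
2|Z_\perp^{k+1}|&\le2\tau^2\big(|Z_\perp^k|+|V_\perp^k|+\eta|S_\perp^k|\big)\le\tau^2\big(4C_k+2\eta|\Delta^k|\big),\\
\tau^2\eta|T^{k+1}|&=\tau^2\eta|S_\perp^k-\Delta_\perp^k|\le\tau^2\big(C_k+2\eta|\Delta^k|\big).
\end{aligned}
$$

Adding these to (20) and using $A\ge1$, we conclude that

$$
C_{k+1}\le(1-2\theta)C_k+\tau^2\big(5C_k+4\eta|\Delta^k|\big)\le(1-2\theta)C_k+6\tau^2A(E_k+C_k).\qquad\square
$$

### B.3 The Proof of Theorem 3.3

In centered coordinates, $\eta\|g(z^0)\|\le\|z^0\|/32$, so $E_0\le2\|z^0\|$. Also $C_0=\tau^2\eta\|G^*\|$, and therefore $2H_0\le D$. By (19) and (10),

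$$
\Big(\mathbb E\max_i\|z_i^K\|^2\Big)^{1/2}\le|\bar z^K|+|Z_\perp^K|\le2H_K\le e^{-\theta K}D .
$$

Squaring proves (11), and the stated $K=\mathcal O(L\Lambda/\mu)$ gives accuracy $\epsilon$.

To count the costs, note that the number rounded up in the definition of $b$ is at least one. Consequently,

$$
\frac{bL}\mu\le2N+\frac{2\min\{NL,\sqrt N\bar L\}}\mu .
\tag{21}
$$

**LIFO Calls.** In iteration $k$, node $i$ makes at most $3B_i$ calls for the sampled terms, where $B_i=\sum_j\xi^k_{i,j}$. It also makes $n$ calls for the initial snapshot and for each new one. The expected total is at most $N+K(3b+pN)\le N+4bK$. Now apply (21).

**Computation Rounds.** We use the usual exponential-moment bound for a maximum, as [5] does. By Jensen's inequality,

$$
\mathbb E\max_iB_i\le\log\sum_i\mathbb E\exp(B_i)\le\log\big(m(1+2q)^n\big)\le\log m+\frac{2b}m .
$$

The expected number of rounds is thus at most

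$$
n+K\Big(3\log m+\frac{6b}m+pn\Big)\le n+3K\log m+\frac{7bK}m ,
$$

and (21) gives the stated bound.

**Communication Rounds.** Each iteration calls FastMix at most three times, for a total of at most $3KR$ rounds. With $\tau=\theta/(7A)=\mu^2/(1792NL\bar L)$, we have $R=\mathcal O\big(\sqrt\chi\log(2N\bar L/\mu)\big)$. This proves the last bound. $\square$
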